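# On Exploding Gradients in Message Passing Neural Networks: When the Graph Widens the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNNs) need depth to reach distant nodes, and depth tends to make their gradients vanish or explode. We ask whether the graph alone can prevent both. For infinitely wide, randomly initialized MPNNs on vertex-transitive graphs, we prove that: (i) With normalization, every nonlinear activation with nonzero mean slope has unbounded gradients when the Cheeger constant is zero; (ii) On trees and hyperbolic Cayley graphs, a fixed nonlinear activation can keep all gradients of order one at every depth, without over-smoothing, and for unnormalized tanh networks the edge of chaos becomes an interval of weight scales; (iii) On explicit finite graphs, at depths polynomial in their size, the transition occurs exactly when a nonlinearity index times an effective resistance equals one. The same threshold is asymptotically sharp on trees of large degree. For example, a normalized ReLU GCN explodes on regular trees of degree at most 6 and is stable on those of degree above 400. On trees, the two phases also differ in over-squashing: $m$ layers reach distance at most about $\sqrt m$ in one, and of order $m$ in the other.

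## 1. Introduction

Di Giovanni et al. (2023) studied the Jacobian of an MPNN from two sides. They related over-squashing to effective resistance, after averaging the derivatives of the activation. They also gave a condition for gradients to vanish with depth, and remarked that the graph does not appear in it.

This raises a question: **can the topology keep the gradients of a nonlinear MPNN of order one at every depth, with no tuning?**

The theory of fully connected networks suggests that it cannot. There, exponential behaviour is avoided only at a tuned weight scale, the *edge of chaos*. Batch normalization removes the tuning but makes gradients explode (Yang et al., 2019). We show that the answer for MPNNs is nevertheless yes, and that the deciding quantity is again an effective resistance.

**Contributions and outline.**

- In Section 3 we express the true Jacobian of a wide MPNN through two random walks that are rewarded for staying close. Gradients are bounded exactly when the averaged Jacobian has the right size up to a constant (Theorem 3.2).
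- In Section 4 we prove that an explosive phase and a stable phase both exist (Theorems 4.1 and 4.2). The edge of chaos can have positive width (Theorem 4.3).
- In Section 5 we locate the transition on trees (Theorem 5.1), solve it on a family of finite graphs (Theorem 5.2), and relate it to over-squashing (Theorem 5.3).

## 2. Background and related work

### 2.1 The message-passing model

Let $\mathsf G$ be a connected vertex-transitive graph, finite or infinite, with finite degree $d$ and adjacency matrix $\mathbf A$. The message-passing matrix is
$$\mathbf S=c_{\mathsf r}\mathbf I+c_{\mathsf a}\mathbf A/d,\qquad c_{\mathsf r},c_{\mathsf a}>0,\quad c_{\mathsf r}+c_{\mathsf a}=1 .$$
GCN corresponds to $c_{\mathsf r}=1/(d+1)$. We add normalization to the convolutional MPNN of Di Giovanni et al. (2023). At width $p$,
$$\mathbf z_v^{(t)}=\mathbf W^{(t)}\,\mathsf{Norm}(\mathbf S\mathbf h^{(t-1)})_v,\qquad \mathbf h_v^{(t)}=\sigma(\mathbf z_v^{(t)}). \tag{1}$$
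Here $\mathsf{Norm}$ is the node-wise form of PairNorm (Zhao & Akoglu, 2020). It subtracts the average over nodes, then rescales each node's vector to length $\sqrt p$.

**Assumption 2.1.** The input entries are $N(0,1)$, the weights are $N(0,1/p)$, and all are independent. The activation is Lipschitz, $C^1$ outside a finite set, and not affine. For $\xi\sim N(0,1)$ we have $\mathbb E\sigma'(\xi)\neq0$.

Centring removes constants, so we take $\mathbb E\sigma(\xi)=0$. On an infinite graph we then omit the centring. Theorem 3.1 shows that this gives the limit of large finite graphs.

### 2.2 The problem: gradients at large depth

Fix a node $v$. Its sensitivity to $u$ and its total sensitivity after $m$ layers are
$$T_m(u)=\lim_{p\to\infty}\frac1p\left\|\frac{\partial \mathbf z_v^{(m)}}{\partial \mathbf h_u^{(0)}}\right\|_F^2,\qquad T_m=\sum_uT_m(u),$$
with limits in probability. The MPNN is **stable** if $\sup_mT_m<\infty$. It **explodes exponentially** if $T_m\ge c\lambda^m$ for some $c>0$ and $\lambda>1$.

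Two numbers measure the nonlinearity:
$$\eta=\frac{\mathbb E\,\sigma'(\xi)^2}{(\mathbb E\sigma'(\xi))^2}-1,\qquad \zeta=\frac{\operatorname{Var}\sigma(\xi)}{(\mathbb E\sigma'(\xi))^2}-1 .$$
ReLU has $\eta=1$ and $\zeta=1-2/\pi$. Leaky ReLU with slope $\alpha$ has $\eta=(1-\alpha)^2/(1+\alpha)^2$.

**Definition 2.2.** For infinite $\mathsf G$, let $\rho$ be the $\ell^2$ operator norm of $\mathbf S$, and put $\mathbf P=\mathbf S/\rho$. The **critical resistance** is
$$R=\sum_{j\ge1}q_j\in(0,\infty],\qquad q_j=\mathbf P^{2j}(v,v).$$

To explain the name, take $\psi>0$ with $\mathbf P\psi=\psi$ and $\psi(v)=1$. Then $1+R$ is the effective resistance from $v$ to infinity for the conductances $\psi(x)\mathbf P^2(x,y)\psi(y)$. The Jacobian obstruction of Di Giovanni et al. (2023) involves a series of the same kind, with weight scale at most $1$. Here the scale is $1/\rho$, its radius of convergence.

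The Cheeger constant of an infinite graph is $\inf|\partial \mathsf U|/(d|\mathsf U|)$ over finite nonempty sets $\mathsf U$. It vanishes exactly when $\rho=1$ (Woess, 2000).

### 2.3 Related work

**Signal propagation.** The order-to-chaos transition was described by Poole et al. (2016) and Schoenholz et al. (2017), and extended to convolutions by Xiao et al. (2018). Yang et al. (2019) showed that batch-normalized fully connected networks explode for every activation whose covariance reaches the symmetric fixed point. Remedies include making the activation more linear as depth grows (Martens et al., 2021). Meterez et al. (2024) proved depth-independent bounds under batch normalization for linear activations and orthogonal weights.

**Graph networks.** The closest work is Epping et al. (2024). They found that wide GCNs pass from over-smoothing to chaos at a critical weight variance, by linearizing around the state where all nodes agree. Zhu et al. (2026) also study stability near that state. DeZoort & Hanin (2023) and Arroyo et al. (2025) control deep GNNs through initialization and architecture. The phase found here lies far from the over-smoothed state and occupies an open set of parameters.

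**Borrowed tools.** The infinite-width recursion is standard, and its Hermite form follows Daniely et al. (2016). The renewal equation we reach is that of the homogeneous pinning model (Fisher, 1984). We bound it in the manner of Khas'minskii (1959) and Chover et al. (1973). The additional difficulty is that our reward is generated by the network and changes with the layer. We control it without assuming convergence to a fixed point.

**Notations and conventions.** The symbol $\circ$ is the entrywise product, and scalar functions act entrywise on kernels. Constants $c,C$ may change from line to line and never depend on $m$. On a finite graph we set $\mathbf P=\boldsymbol\Pi\mathbf S/\rho$, where $\boldsymbol\Pi$ is the centring projection and $\rho\ge\|\boldsymbol\Pi\mathbf S\|>0$. Proofs are in the Appendix.

## 3. The impact of width

Let $\hat\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put
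$$U(x)=\sum_{k\ge2}\frac{\hat\sigma_k^2}{\hat\sigma_1^2}x^{k-1},\qquad V(x)=\sum_{k\ge2}k\frac{\hat\sigma_k^2}{\hat\sigma_1^2}x^{k-1}.$$
Then $U(1)=\zeta$, $V(1)=\eta$, and $0<2U(x)\le V(x)\le\eta x$ on $(0,1]$. Starting from $\mathbf K_1=\mathbf M_1=\mathbf P^2$, define $\mathbf C_t=\mathbf K_t/\mathbf K_t(v,v)$ and
$$\mathbf K_{t+1}=\mathbf P\big[(1+U(\mathbf C_t))\circ\mathbf K_t\big]\mathbf P,\qquad \mathbf M_{t+1}=\mathbf P\big[(1+V(\mathbf C_t))\circ\mathbf M_t\big]\mathbf P. \tag{2}$$

**Theorem 3.1 (Wide networks).** The limiting covariance of the pre-activations at layer $t$ is $\mathbf C_t$, and
$$T_m=\mathbf M_m(v,v)/\mathbf K_m(v,v).$$
If finite vertex-transitive graphs agree with an infinite graph $\mathsf G$ on balls of growing radius, their values of $T_m$ converge to that of $\mathsf G$.

Now let $\mathsf G$ be infinite. Let $\mathbb E_m$ refer to two independent walks $X,Y$ with transition matrix $\mathbf S$, started at $v$ and conditioned on $X_m=Y_m$. For $F\in\{U,V\}$, put
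$$\Phi_m^F=\prod_{j=1}^{m-1}\Big(1+F\big(\mathbf C_{m-j}(X_j,Y_j)\big)\Big),\qquad Z_m^F=\mathbb E_m\Phi_m^F .$$

**Theorem 3.2 (Sensitivity and two walks).** On an infinite graph,
$$T_m(u)=\frac{\mathbb E_m[\Phi_m^V\,\mathbf 1_{X_m=u}]}{Z_m^U},\qquad 1\le (Z_m^V)^{1-\theta}\le T_m\le Z_m^V,$$
where $\theta=\log(1+\eta/2)/\log(1+\eta)<1$. Moreover, for every layer $k\le m$,
$$1\le\lim_{p\to\infty}\frac1{p^2}\left\|\frac{\partial\mathbf z_v^{(m)}}{\partial\mathbf W^{(k)}}\right\|_F^2\le T_m,$$
with equality on the right for $k=1$.

Stability therefore means that the gradients of all layers are of order one.

Replacing each $\sigma'$ in the Jacobian by its mean, in the spirit of Xu et al. (2018) and Di Giovanni et al. (2023), deletes $V$ from (2). Hence $Z_m^V$ is the factor by which this averaging underestimates the total sensitivity.

> **Message of the Section:** *A wide MPNN is stable if and only if the random-walk approximation of its total sensitivity remains correct up to a constant.*

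## 4. The impact of depth

In this section $\mathsf G$ is infinite.

### 4.1 The explosive regime: the walks stay together

**Theorem 4.1 (Exploding gradients).**

1. If $\eta R>1$, the MPNN explodes exponentially.
2. If the Cheeger constant is zero, then $\sup_mT_m=\infty$ for every activation satisfying Assumption 2.1.

The limits of long rings and of square grids have $R=\infty$, so an arbitrarily weak nonlinearity explodes exponentially there. The second statement covers grids of every dimension, including those with $R<\infty$.

### 4.2 The stable regime: the walks separate

Finite resistance is not enough, because the walks are also rewarded when they are merely close. To account for this, let $\mathcal C$ be the set of automorphism-invariant, positive semidefinite kernels with finite range, nonnegative entries and unit diagonal. Define
$$\bar q_j=\sup_{\mathbf C,\mathbf C'\in\mathcal C}\big(\mathbf P^j(\mathbf C\circ\mathbf C')\mathbf P^j\big)(v,v),\qquad \bar R=\sum_{j\ge1}\bar q_j .$$
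These numbers do not depend on the activation. Taking $\mathbf C=\mathbf I$ shows that $\bar R\ge R$.

We call $\mathsf G$ *hyperbolic* if it is a Cayley graph of a non-elementary Gromov-hyperbolic group. Examples are the regular trees with $d\ge3$ and the tilings of the hyperbolic plane given by surface groups.

**Theorem 4.2 (Stable gradients).** If $\mathsf G$ is hyperbolic, then $\bar R<\infty$, and the MPNN is stable whenever $\eta\bar R<1$. At every layer, the average of $\mathbf C_t(v,u)$ over the neighbours $u$ of $v$ is at most $\|\mathbf A\|/d<1$.

The activation is the same at all depths, and its input always has unit variance. The second statement excludes over-smoothing.

The phase also exists without normalization. Consider
$$\mathbf z_v^{(t)}=g\,\mathbf W^{(t)}(\mathbf S\mathbf h^{(t-1)})_v,\qquad\mathbf h_v^{(t)}=\tanh(\mathbf z_v^{(t)}), \tag{3}$$
with weight scale $g>0$. Let $\nu_m$ be the limiting variance of the entries of $\mathbf z_v^{(m)}$.

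**Theorem 4.3 (An edge of chaos with positive width).** If $\mathsf G$ is hyperbolic and
$$1<(g\rho)^2<1+\frac{3}{2\bar R},$$
then the network (3) satisfies $c\le\nu_m\le T_m\le C$ for all $m$, with $c>0$. If the Cheeger constant is zero, no value of $g$ has this property.

> **Message of the Section:** *On grids, depth destroys either the features or the gradients. On hyperbolic graphs, both survive for an open set of parameters.*

## 5. The impact of topology

### 5.1 On stability and the degree

On the $d$-regular tree, $\mathbf S$ is proportional to $b\mathbf I+\mathbf A/(2\sqrt{d-1})$ for some $b>0$. Let $\omega\in(0,1)$ solve $\omega+\omega^{-1}=2+4b$.

**Theorem 5.1 (Trees).** For $d\ge3$ and $a=(d-1)^{-1/2}$,
$$R=(1+b)\Big(\frac1{1-a^2}+\frac{\omega}{1-a^2\omega^2}\Big)-1,\qquad \bar R\le\big(1+O(d^{-1/2})\big)R,$$
uniformly in $b$. The ReLU GCN of the form (1) explodes exponentially for $d\le6$ and is stable for $d>400$.

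Thus the threshold $\eta R=1$ is asymptotically sharp as $d\to\infty$. The number 400 has not been optimized.

### 5.2 On stability beyond the diameter

A tree describes a finite graph of large girth only while the depth is small compared with the girth. We now show that stability can persist long after every node has seen the whole graph.

For an odd prime $\ell$, the *Kloosterman graph* has the $n=\ell^2$ nodes $\mathbb F_\ell^2$. It joins $x$ to $x+(s,s^{-1})$ for every $s\ne0$. For large $\ell$ it is an expander of bounded diameter. Fix $b>0$, take $\mathbf S$ proportional to $b\mathbf I+\mathbf A/(2\sqrt\ell)$, and put
$$R_b=(1+b)(1+\omega)-1 .$$

**Theorem 5.2 (The exact transition).** On Kloosterman graphs, let $m,n\to\infty$ with $m=o(n^{1/22})$. If $\eta R_b<1$, then
$$T_m\longrightarrow\Big(\frac{1-\zeta R_b}{1-\eta R_b}\Big)^2 .$$
If $\eta R_b>1$, then $T_m\ge c\lambda^m$ for some $\lambda>1$.

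For ReLU the transition is at $b=(\sqrt5-1)/2$. At $b=1/8$ we have $R_b=11/16$, and $T_m\to(1+\frac{22}{5\pi})^2\approx5.76$.

**Comparison with a known case.** The underlying estimate, Proposition D.1, also applies to complete graphs with fixed $c_{\mathsf r}$. As $n\to\infty$ it gives
$$T_m\to\Big(\frac{1+\eta}{1+\zeta}\Big)^{m-1}.$$
For ReLU the rate is $\pi/(\pi-1)$, the large-batch rate of Yang et al. (2019). In particular, a large Cheeger constant does not imply stability.

### 5.3 On stability and over-squashing

The distribution $I_m(u)=T_m(u)/T_m$ records where the sensitivity of $v$ comes from.

**Theorem 5.3 (The range of the Jacobian).**

1. If $\mathsf G$ is hyperbolic and $\eta\bar R<1$, then $I_m$ gives mass $O(1/m)$ to the nodes farther than $C\sqrt{m\log m}$ from $v$.
2. If $\mathsf G$ is a regular tree with $d\ge3$ and $\eta R>1$, there is $\varepsilon>0$ such that $I_m$ gives mass $O(e^{-\varepsilon m})$ to the nodes within distance $\varepsilon m$ of $v$.

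The averaged Jacobian cannot detect this change, since its profile is proportional to $\mathbf S^m(v,u)^2$ for every activation. Negative curvature, which Topping et al. (2022) linked to over-squashing, thus has a second role: at large scales it makes stable gradients possible.

> **Message of the Section:** *The critical resistance sets how much nonlinearity these graphs can absorb. On trees of large degree, crossing the threshold extends the range of the Jacobian and makes it explode.*

## 6. Conclusion and discussion

**What was shown.** The graph can keep the gradients of a fixed nonlinear MPNN of order one at all depths. This requires a positive Cheeger constant and $\eta R\le1$. It occurs on every hyperbolic Cayley graph when $\eta$ is small, and for the ReLU GCN on trees of large degree.

**Limitations.** The results concern initialization, independent inputs and vertex-transitive graphs. The width tends to infinity first. We do not claim stability as $m\to\infty$ on a fixed finite graph. On a given tree, the window $1/\bar R\le\eta\le1/R$ is undecided.

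**Open directions.** It would be useful to extend Theorem 5.2 to sparse random graphs and to finite width. We also do not know whether the growth in Theorem 4.1(2) is exponential on grids of every dimension.

## A. General preliminaries

**Kernels.** The kernels in (2) are invariant, and they are positive semidefinite by the Schur product theorem. On an infinite graph, $\mathbf C_t\in\mathcal C$ and $\mathbf M_t\ge\mathbf K_t\ge\mathbf P^{2t}$ entrywise.

If $\mathbf X_1=\mathbf P^2$ and $\mathbf X_{t+1}=\mathbf P[\mathbf X_t+\mathbf F_t\circ\mathbf X_t]\mathbf P$, then
$$\mathbf X_m=\mathbf P^{2m}+\sum_{t=1}^{m-1}\mathbf P^{m-t}(\mathbf F_t\circ\mathbf X_t)\mathbf P^{m-t}. \tag{4}$$
In particular $\mathbf K_m(v,v)\ge q_m>0$ on every graph.

On a Cayley graph, $\tau(\mathbf X)=\mathbf X(v,v)$ is a trace on bounded invariant operators. For such operators with $\mathbf X\succeq0$ and $\mathbf Y$ symmetric, this gives
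$$\tau(\mathbf Y\mathbf X)\le\|\mathbf Y\|\,\tau(\mathbf X). \tag{5}$$

**Return weights.** The $q_j$ are the even moments of a probability measure on $[-1,1]$. They are therefore nonincreasing and log-convex, with $q_{j+k}\ge q_jq_k$. On an infinite graph $q_j^{1/j}\to\|\mathbf P\|^2=1$, so $q_{j+1}/q_j\to1$.

**Lemma A.1 (Renewal).** Let $(w_j)_{j\ge1}$ be positive with sum $|w|\le\infty$. For $\chi>0$ define
$$y_m(\chi)=w_m+\chi\sum_{t=1}^{m-1}w_{m-t}\,y_t(\chi)=\sum_{k\ge1}\chi^{k-1}w^{*k}_m .$$

1. If $\chi|w|>1$, then $y_m\ge c\lambda^m$ for some $\lambda>1$.
2. If $\chi|w|<1$ and $w_j\le Cj^{-3/2}$, then $y_m=O(m^{-3/2})$.
3. If also $w_j\sim cj^{-3/2}$, then $y_m/w_m\to(1-\chi|w|)^{-2}$.

*Proof.* For (1), choose $J$ and $\lambda>1$ with $\chi\sum_{j\le J}w_j\lambda^{-j}\ge1$, and use induction on $m$.

For (2), one of any $k$ integers with sum $m$ is at least $m/k$. Hence $w_m^{*k}\le Ck^{5/2}|w|^{k-1}m^{-3/2}$, and we sum over $k$.

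For (3), splitting a convolution at $m/2$ shows inductively that $w^{*k}_m/w_m\to k|w|^{k-1}$. The preceding bound justifies dominated convergence in $k$. ∎

## B. Proofs of Section 3

**Proof of Theorem 3.1.** Only finitely many nodes affect $\mathbf z_v^{(m)}$. Perturb the input in an independent standard Gaussian direction, and denote directional derivatives by dots. We claim that, as $p\to\infty$ and in probability,
$$\tfrac1p\langle \mathbf z^{(t)}_x,\mathbf z^{(t)}_y\rangle\to\mathbf C_t(x,y),\qquad \tfrac1p\langle \mathbf z^{(t)}_x,\dot{\mathbf z}^{(t)}_y\rangle\to0,\qquad \tfrac1p\langle \dot{\mathbf z}^{(t)}_x,\dot{\mathbf z}^{(t)}_y\rangle\to\frac{\mathbf M_t(x,y)}{\mathbf K_t(v,v)} .$$

Suppose these limits hold for the vectors entering $\mathbf W^{(t)}$. For $t=1$ this is the law of large numbers. Given the earlier layers, the $p$ channels of $(\mathbf z^{(t)},\dot{\mathbf z}^{(t)})$ are independent centred Gaussians whose covariance is the entering Gram matrix.

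By Chebyshev's inequality, the Gram matrices before and after $\sigma$ approach their conditional expectations. These expectations converge, because the integrands have quadratic growth and are almost surely continuous under the limit law. Under that law $\mathbf z$ and $\dot{\mathbf z}$ are independent. By Mehler's formula, the three limits after $\sigma$ are
$$\hat\sigma_1^2(1+U(\mathbf C_t))\circ\mathbf C_t,\qquad 0,\qquad \hat\sigma_1^2(1+V(\mathbf C_t))\circ\mathbf M_t/\mathbf K_t(v,v).$$

Aggregation and centring multiply these kernels on both sides by $\rho\mathbf P$. The rescaling $\mathbf y\mapsto\sqrt p\,\mathbf y/\|\mathbf y\|$ has derivative
$$\frac{\sqrt p}{\|\mathbf y\|}\Big(\dot{\mathbf y}-\frac{\langle\mathbf y,\dot{\mathbf y}\rangle}{\|\mathbf y\|^2}\mathbf y\Big).$$
The coefficient of $\mathbf y$ tends to zero, so all three kernels are divided by the same constant. This gives the limits for the vectors entering $\mathbf W^{(t+1)}$ and proves the claim.

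It remains to pass from a random direction to the Frobenius norm. Let $\mathbf J$ be the Jacobian of $\mathbf z_v^{(m)}$. Given $\mathbf J$, the variable $N=\|\dot{\mathbf z}_v^{(m)}\|^2/p$ has mean $\mu=\|\mathbf J\|_F^2/p$ and second moment at most $3\mu^2$. Let $L$ be the limit of $N$. With probability tending to one, $\Pr(|N-L|>\epsilon\mid\mathbf J)\le\epsilon$, and then
$$|\mu-L|\le\epsilon+\mu\sqrt{3\epsilon}+L\epsilon .$$
Hence $\mu\to L$.

For the last statement, take $\rho=1$, which does not affect $T_m$. On each finite graph, compare (2) with the same recursion without $\boldsymbol\Pi$. The latter has bounded entries and bounded range, and its diagonal eventually equals that on $\mathsf G$.

The two recursions differ by $o(1)$ uniformly in the entries, by induction on $t$. Indeed, $U$ and $V$ are continuous on $[-1,1]$. A kernel uniformly close to a bounded kernel of bounded range has row averages $o(1)$, so centring changes it by $o(1)$. ∎

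**Proof of Theorem 3.2.** Perturbing only node $u$ in the proof above replaces $\mathbf M_1$ by $\mathbf P\mathbf e_u\mathbf e_u^\top\mathbf P$. Expanding (2) over pairs of paths gives the formula for $T_m(u)$, together with
$$\mathbf K_m(v,v)=q_mZ_m^U,\qquad\mathbf M_m(v,v)=q_mZ_m^V .$$

By concavity, $1+x/2\le(1+x)^\theta$ on $[0,\eta]$. Since $U\le V/2$, we get $\Phi_m^U\le(\Phi_m^V)^\theta$. Jensen's inequality gives $1\le Z_m^U\le(Z_m^V)^\theta$, which yields the bounds on $T_m$.

For the weights, perturb $\mathbf W^{(k)}$ in the direction of an independent copy. The proof of Theorem 3.1 applies, with the recursion for $\mathbf M$ started from $\mathbf K_k$ at layer $k$. The resulting kernel lies entrywise between $\mathbf K_m$ and $\mathbf M_m$, and it equals $\mathbf M_m$ when $k=1$. ∎

## C. Proofs of Section 4

**Proof of Theorem 4.1.** For (1), keep only the diagonal of $V(\mathbf C_t)\circ\mathbf M_t$ in (4):
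$$\mathbf M_m(v,v)\ge q_m+\eta\sum_{t<m}q_{m-t}\mathbf M_t(v,v).$$
Lemma A.1 and $q_m\le1$ give $Z_m^V\ge c\lambda^m$. Theorem 3.2 concludes.

For (2), we have $\rho=1$, so $\mathbf P$ is stochastic. Suppose $T_m$ is bounded. By Theorem 3.2, $Z_m^U\le Z_m^V\le B$ for some $B$ and all $m$. Put
$$x_t=(\mathbf P^{m-t}\mathbf C_t\mathbf P^{m-t})(v,v).$$
Since $\mathbf K_t\ge\mathbf P^{2t}$, we have $x_t\mathbf K_t(v,v)\ge q_m$, and so $x_t\ge q_m/(Bq_t)$.

In (4), use $\mathbf M_t\ge\mathbf K_t$ and Jensen's inequality for the convex function $xV(x)$. This gives
$$Bq_m\ge\sum_{t<m}\mathbf K_t(v,v)\,x_tV(x_t)\ge q_m\sum_{t<m}V\Big(\frac{q_m}{Bq_t}\Big).$$
Keep the last $J$ terms and let $m\to\infty$. Then $B\ge J\,V(1/B)$ for every $J$, a contradiction. ∎

### C.1 Hyperbolic graphs

Write $|x|=\operatorname{dist}(v,x)$ and $\mathcal G_s=\sum_{k\ge0}s^k\mathbf P^k$. We use three published facts about hyperbolic $\mathsf G$.

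- **Local limit** (Gouëzel, 2014, Theorem 1.1): $\rho<1$ and $\mathbf P^k(v,v)\sim ck^{-3/2}$.
- **Ancona inequality** (Gouëzel, 2014, Theorem 2.3): uniformly in $s\in[\rho,1]$, we have $\mathcal G_s(x,z)\le C\mathcal G_s(x,y)\mathcal G_s(y,z)$ whenever $y$ is within a fixed distance of a geodesic from $x$ to $z$.
- **Rapid decay** (de la Harpe, 1988; Jolissaint, 1990): for some $D$, an invariant kernel of range $r$ has operator norm at most $C(1+r)^D$ times the $\ell^2$ norm of one row.

**Lemma C.1.** On a hyperbolic graph, $\bar q_j\le Cq_j$.

*Proof.* **Step 1: the Green function decays.** The ratio $\mathcal G_1(v,x)^2/\mathcal G_1(v,v)$ is the total weight of loops at $v$ that visit $x$. It is at most $\sum_{k\ge2|x|}\mathbf P^k(v,v)$, which tends to zero. By Ancona's inequality, $C\max_{|x|=r}\mathcal G_1(v,x)$ is submultiplicative in $r$. Hence $\mathcal G_1(v,x)\le Ce^{-\alpha|x|}$ for some $\alpha>0$.

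**Step 2: the heat kernel decays uniformly in time.** Write $\mathbf P^{2j}(v,x)=\delta q_j$, where $0\le\delta\le1$. For $k\ge j$, the kernel $\mathbf P^{2j}-\mathbf P^{2k}$ is positive semidefinite, so its entries are at most $q_j-q_k$. By convexity and the local limit theorem,
$$q_j-q_k\le(k-j)\,\frac{2q_{\lfloor j/2\rfloor}}{j}\le C_0\frac{k-j}{j}\,q_j,\qquad C_0\ge1 .$$
Thus $\mathbf P^{2k}(v,x)\ge\delta q_j/2$ for at least $\delta j/(2C_0)$ integers $k\in[j,2j]$. Take $s=1-(1-\rho)/j$, so that $s^{4j}\ge\rho^4$. Then
$$\sum_y\mathcal G_s(v,y)\mathcal G_s(y,x)=\sum_k(k+1)s^k\mathbf P^k(v,x)\ge c\,\delta^2\sqrt j .$$

Fix a geodesic $[v,x]$. Triangles are thin, so for each $y$ some $w\in[v,x]$ is within bounded distance of geodesics $[v,y]$ and $[y,x]$. Two applications of Ancona's inequality bound the left side by
$$C\sum_{w\in[v,x]}\mathcal G_1(v,w)\mathcal G_1(w,x)\sum_y\mathcal G_s(w,y)^2\le C(1+|x|)e^{-\alpha|x|}\sqrt j .$$
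Here we used $\sum_y\mathcal G_s(w,y)^2=\sum_k(k+1)s^k\mathbf P^k(v,v)\le C\sqrt j$. Comparing the two bounds gives
$$\mathbf P^{2j}(v,x)\le Cq_je^{-\alpha|x|/4}.$$

**Step 3: correlations have polynomial mass on spheres.** For $\mathbf C\in\mathcal C$, let $\mathbf Y$ be its restriction to pairs at distance $r$, and let $N^2=\sum_{|x|=r}\mathbf C(v,x)^2$. By (5) and rapid decay,
$$N^2=\tau(\mathbf Y\mathbf C)\le C(1+r)^DN .$$
The trace property and Cauchy–Schwarz now give
$$\tau\big(\mathbf P^j(\mathbf C\circ\mathbf C')\mathbf P^j\big)=\sum_x\mathbf P^{2j}(v,x)\mathbf C(v,x)\mathbf C'(v,x)\le Cq_j\sum_{r\ge0}(1+r)^{2D}e^{-\alpha r/4}. \tag{6}$$
The last sum is finite. ∎

**Lemma C.2.** Let $\mathsf G$ be hyperbolic and $\chi\bar R<1$. For any sequence $\mathbf C_t\in\mathcal C$,
$$\sup_m\ \mathbb E_m\prod_{j=1}^{m-1}\big(1+\chi\mathbf C_{m-j}(X_j,Y_j)\big)<\infty .$$

*Proof.* Define $\mathbf X_t$ as in (4), with $\mathbf F_t=\chi\mathbf C_t$. The expectation equals $\tau(\mathbf X_m)/q_m$. Since $\mathbf X_t/\tau(\mathbf X_t)\in\mathcal C$,
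$$\tau(\mathbf X_m)\le\bar q_m+\chi\sum_{t<m}\bar q_{m-t}\,\tau(\mathbf X_t).$$
Lemmas C.1 and A.1 give $\tau(\mathbf X_m)=O(m^{-3/2})=O(q_m)$. ∎

**Proof of Theorem 4.2.** Lemma C.1 gives $\bar R<\infty$. Since $V(x)\le\eta x$, Lemma C.2 bounds $Z_m^V$, and hence $T_m$. The correlation bound is (5) with $\mathbf Y=\mathbf A/d$ and $\mathbf X=\mathbf C_t$. ∎

### C.2 The unnormalized network

**Proof of Theorem 4.3.** Put $\gamma=g\rho$ and $\beta_t=(\mathbb E\tanh'(\sqrt{\nu_t}\,\xi))^2$. Let $U_t,V_t,\eta_t$ belong to the activation $x\mapsto\tanh(\sqrt{\nu_t}\,x)$. The argument of Appendix B, without the rescaling step and with these layer-dependent functions, gives
$$\nu_m=\Lambda_mq_mZ_m^U,\qquad T_m=\Lambda_mq_mZ_m^V,\qquad\Lambda_m=\gamma^{2m}\prod_{t<m}\beta_t .$$
Since $e^{-x^2}\le\tanh'(x)\le1$, we have
$$\beta_t\ge(1+2\nu_t)^{-1},\qquad\eta_t\le\sqrt{1+2\nu_t}-1 .$$

*Upper bound.* Let $\mathsf G$ be hyperbolic. By (5) and $\tanh^2=1-\tanh'$,
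$$\nu_{t+1}\le\gamma^2\big(1-(1+2\nu_t)^{-1/2}\big).$$
In particular $\nu_t\le\gamma^2$ for all $t$. The right side is increasing and concave, with a unique positive fixed point $\nu_*$. Hence $\limsup\nu_t\le\nu_*$.

The number $s=\sqrt{1+2\nu_*}$ satisfies $(s-1)(s+2)=2(\gamma^2-1)$. Therefore
$$\limsup\eta_t\le s-1\le\tfrac23(\gamma^2-1)<1/\bar R .$$
Finitely many layers change $\Phi_m^V$ by a bounded factor. Lemma C.2 thus gives $Z_m^V\le B$, and so $\nu_m\le T_m\le B\gamma^2$.

*Lower bound.* Put $\epsilon=(\gamma-1)/2$. If $\nu_t\le\epsilon$, then $\gamma^2\beta_t\ge\gamma$. Given $m\ge2$, let $k<m$ be the last index with $\nu_k>\epsilon$, or $k=1$ if there is none. Then
$$\nu_m\ge\frac{\nu_k}{B}\,\frac{\Lambda_m}{\Lambda_k}\,\frac{q_m}{q_k}\ge\frac{\min(\epsilon,\nu_1)}{B(1+2\gamma^2)}\,\gamma^{m-k}q_{m-k}.$$
This is bounded below, because $\gamma>1$ and $q_j$ decays polynomially.

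*Zero Cheeger constant.* If the stated bounds held, the $\nu_t$ would lie in a compact subset of $(0,\infty)$. Then $\sup_t\eta_t<\infty$. Also $\inf_tV_t(x)>0$ for each $x\in(0,1]$, since $V_t(x)$ is positive and lower semicontinuous in $\nu_t$.

The proofs of Theorems 3.2 and 4.1(2) therefore apply uniformly in the layer. They show that $Z_m^V/Z_m^U=T_m/\nu_m$ is unbounded, a contradiction. ∎

## D. Proofs of Section 5

### D.1 Trees

**Proof of Theorem 5.1.** The decreasing function
$$\varphi(r)=\Big(1+\frac{d-2}{d}\,r\Big)a^r$$
defines a positive radial eigenfunction of $\mathbf A$, with eigenvalue $2/a=\|\mathbf A\|$. The sphere of radius $r\ge1$ has $n_r=(1+a^2)a^{-2r}$ nodes.

The distance-$r$ matrix $\mathbf A_r$ is a polynomial in $\mathbf A$, so $\mathbf A_r\varphi=n_r\varphi(r)\varphi$. Schur's test gives $\|\mathbf A_r\|\le n_r\varphi(r)$. Invariant kernels on the tree are radial, so (5) yields
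$$\mathbf C(x,y)\le\varphi(\operatorname{dist}(x,y))\qquad\text{for all }\mathbf C\in\mathcal C. \tag{7}$$

Put $\mathbf B=a\mathbf A/2$, so that $\mathbf P=(b\mathbf I+\mathbf B)/(1+b)$. For $0<s<1$, direct substitution shows that
$$\Big(\frac{s+s^{-1}}2\,\mathbf I\mp\mathbf B\Big)^{-1}(v,x)=\frac{2s(\pm as)^{|x|}}{1-a^2s^2}.$$
Apply partial fractions to $(\mathbf I-z^2\mathbf P^2)^{-1}$ and let $z\uparrow1$. For $|x|=r$ we obtain
$$f(r):=\sum_{j\ge0}\mathbf P^{2j}(v,x)=(1+b)\,a^r\Big(\frac1{1-a^2}+\frac{\omega(-\omega)^r}{1-a^2\omega^2}\Big).$$
Thus $R=f(0)-1$. By (7) and the identity in (6),
$$\bar R\le R+(1+a^2)\sum_{r\ge1}(1+r)^2f(r). \tag{8}$$
The sum is $O((1+b)a)$, while $R\ge b+\omega\ge b+(2+4b)^{-1}\ge(1+b)/4$. This proves the bound on $\bar R$.

For the ReLU GCN, $\eta=1$ and $b=a/2$. The degrees $3,4,5,6$ give $R\approx2.17,\ 1.41,\ 1.16,\ 1.04$, so Theorem 4.1 applies.

For $d>400$ we have $a\le1/20$. Put $\delta=1-\omega$, so that $\delta^2=2a(1-\delta)$. Then $\delta\le0.271$ and $a\le0.19\,\delta$. The terms of (8) satisfy
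$$R\le\frac{(1+a/2)(2-\delta)}{1-a^2}-1\le1-\delta+1.2\,a,$$
$$4(1+a^2)f(1)=\frac{4(1+a^2)(1+b)\,a\,(1-\omega^2)}{(1-a^2)(1-a^2\omega^2)}\le8.3\,a\delta\le0.42\,\delta,$$
$$(1+a^2)\sum_{r\ge2}(1+r)^2f(r)\le2.1\sum_{r\ge2}(1+r)^2a^r\le21a^2\le1.05\,a .$$
Hence $\bar R\le1-0.58\,\delta+2.25\,a\le1-0.15\,\delta<1$, and Theorem 4.2 applies. ∎

### D.2 Finite graphs

We first prove a more general estimate.

**Proposition D.1.** Let $\mathsf G$ be finite. Suppose that every orbit of the stabilizer of $v$, other than $\{v\}$, has at least $\Delta$ nodes. Define $y_m$ as in Lemma A.1, with $w_j=q_j=\mathbf P^{2j}(v,v)$. If $\epsilon=16/(q_m^3\sqrt\Delta)\le1/2$, then
$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^m\le T_m\,\frac{y_m(\zeta)}{y_m(\eta)}\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^m .$$

*Proof.* For an invariant kernel, let $\|\mathbf X\|_*=\|\mathbf X\|_F/\sqrt n$, which is the $\ell^2$ norm of any row. Multiplication by $\mathbf P$ on either side does not increase this norm. Off-diagonal entries have absolute value at most $\|\mathbf X\|_*/\sqrt\Delta$.

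Let $(\mathbf X,F,\chi)$ be either $(\mathbf K,U,\zeta)$ or $(\mathbf M,V,\eta)$, and write $x_t=\mathbf X_t(v,v)$. For both choices together, we show by induction that
$$\|\mathbf X_t\|_*\le4x_t/q_m\qquad(t\le m).$$

Assume this for all $s<t$. Then the off-diagonal entries of $\mathbf C_s$ are at most $4/(q_m\sqrt\Delta)$ in absolute value. Since $|F(x)|\le\chi|x|$ on $[-1,1]$,
$$F(\mathbf C_s)\circ\mathbf X_s=\chi x_s\mathbf I+\mathbf E_s,\qquad\|\mathbf E_s\|_*\le\epsilon q_m\chi x_s .$$
Insert this into (4), and use $q_{t-s}\ge q_m$:
$$x_t=q_t+\chi\sum_{s<t}(1+\epsilon_{s,t})\,q_{t-s}x_s,\qquad|\epsilon_{s,t}|\le\epsilon. \tag{9}$$

Put $\Sigma=1+\chi\sum_{s<t}x_s$. Equation (9) gives $x_t\ge q_m\Sigma/2$, and (4) gives $\|\mathbf X_t\|_*\le2\Sigma$. This closes the induction. Finally, (9) implies
$$(1-\epsilon)^my_m(\chi)\le x_m\le(1+\epsilon)^my_m(\chi),$$
and we take the ratio of the two choices. ∎

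**Proof of Theorem 5.2.** The maps $(x_1,x_2)\mapsto(sx_1,s^{-1}x_2)$ are automorphisms that act freely away from $0$. So we may take $\Delta=\ell-1$.

The nontrivial eigenvalues of $\mathbf A$ are $-1$, with multiplicity $2(\ell-1)$, and the Kloosterman sums
$$\mathrm{Kl}(h)=\sum_{s\ne0}e^{2\pi i(s+hs^{-1})/\ell},\qquad h\ne0,$$
each with multiplicity $\ell-1$. By Weil (1948), $\mathrm{Kl}(h)=2\sqrt\ell\cos\vartheta_h$ with $\vartheta_h$ real. By Katz (1988, Chapter 13),
$$\Big|\sum_{h\ne0}\frac{\sin((k+1)\vartheta_h)}{\sin\vartheta_h}\Big|\le(k+1)\sqrt\ell\qquad(k\ge1).$$

We may therefore take $\mathbf P=\boldsymbol\Pi(b\mathbf I+\mathbf A/(2\sqrt\ell))/(1+b)$. Expand $((b+x)/(1+b))^{2j}$ in Chebyshev polynomials of the second kind. These are orthonormal for the semicircle law, so the coefficients have absolute value at most one. Katz's bound gives
$$q_j=w_j+O(j^2\ell^{-1/2}),\qquad w_j=\frac2\pi\int_{-1}^1\Big(\frac{b+x}{1+b}\Big)^{2j}\sqrt{1-x^2}\,dx .$$
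Laplace's method gives $w_j\sim cj^{-3/2}$. The Stieltjes transform of the semicircle law at $(s+s^{-1})/2$ is $2s$, so partial fractions give $\sum_{j\ge1}w_j=R_b$.

For $j\le m$ we have $q_j/w_j=1+O(m^{7/2}\ell^{-1/2})$. In Proposition D.1, $\epsilon=O(m^{9/2}\ell^{-1/2})$. Both errors are $o(1/m)$, because $m=o(\ell^{1/11})$. Hence
$$T_m=(1+o(1))\,y_m(\eta)/y_m(\zeta),$$
where $y_m$ is now built from $w$.

If $\eta R_b<1$, Lemma A.1(3) gives the limit. If $\eta R_b>1$, choose $0<\chi_0<\min(\zeta,1/R_b)$ and write $\zeta=\chi_0^{1-\kappa}\eta^\kappa$ with $0<\kappa<1$. Hölder's inequality, applied to the power series for $y_m$, gives
$$y_m(\zeta)\le y_m(\chi_0)^{1-\kappa}y_m(\eta)^\kappa\le Cy_m(\eta)^\kappa .$$
Lemma A.1(1) then gives exponential growth. ∎

### D.3 The range of the Jacobian

By Theorem 3.2, $I_m$ is the law of $X_m$ under the measure $\mathbb Q$ with density $\Phi_m^V/Z_m^V$ relative to the conditioned walks.

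**Proof of Theorem 5.3(1).** Choose $s>1$ such that $\chi=(1+\eta)^s-1$ satisfies $\chi\bar R<1$. By convexity, $(1+V(x))^s\le1+\chi x$ on $[0,1]$. Lemma C.2 therefore bounds $\mathbb E_m(\Phi_m^V)^s$, and Hölder's inequality gives
$$\mathbb Q(|X_m|>r)\le C\Big(q_m^{-1}\sum_{|u|>r}\mathbf P^m(v,u)^2\Big)^{1-1/s}.$$

By Carne's formula (Carne, 1985), $\mathbf P^m$ is the expectation of the first-kind Chebyshev polynomial of degree $|\Sigma_m|$ in $\mathbf P$, where $\Sigma_m$ is a sum of $m$ independent signs. The polynomial of degree $k$ has norm at most one and range at most $k$. Hence
$$\sum_{|u|>r}\mathbf P^m(v,u)^2\le\Pr(|\Sigma_m|>r)^2\le4e^{-r^2/m}.$$
Since $q_m\ge cm^{-3/2}$, taking $r=C\sqrt{m\log m}$ with $C$ large completes the proof. ∎

**Proof of Theorem 5.3(2).** Let $D_j=\operatorname{dist}(X_j,Y_j)$. On the tree, $\Phi_m^V$ is a product of functions of the individual $D_j$. So $(D_j)$ is a time-inhomogeneous Markov chain under $\mathbb Q$.

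**Step 1: the walks are often close.** The proof of Theorem 4.1 gives $Z_m^V\ge c\lambda^m$. Put $\beta=\log\lambda/(4\eta)$, and choose $L$ with $\varphi(L)\le\beta$. Call a time $j$ *close* if $D_j\le L$.

If fewer than $\beta m$ times are close, (7) gives $\Phi_m^V\le e^{2\eta\beta m}=\lambda^{m/2}$. This event therefore has exponentially small $\mathbb Q$-probability.

**Step 2: the walks often take a step together.** Suppose there are at least $\beta m$ close times $j_1<j_2<\cdots$. Put $k_0=2L+1$ and $k_1=\lceil4k_0/\beta\rceil$. The differences $j_{i+k_0}-j_i$ are at least $k_0$, and their sum is at most $k_0m$. For large $m$, at least $\beta m/2$ of them are thus at most $k_1$.

By pigeonhole, there are $k\in[k_0,k_1]$ and a residue $h$ modulo $k$ with the following property: at least $\beta m/(2k_1^2)$ of the blocks $[h+ik,\,h+(i+1)k]$ have both endpoints close.

Fix $(k,h)$ and condition on $D_j$ for all $j\equiv h\pmod k$. The distance chain is then independent across blocks. In a block with close endpoints, it can descend to $0$ in unit steps, stay there for at least one step, and climb to its endpoint in unit steps. These transitions have probability bounded below, since $c_{\mathsf r},c_{\mathsf a}>0$. All reward factors lie in $[1,1+\eta]$, so this path has conditional probability bounded below.

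Let $N=\#\{j:D_j=D_{j+1}=0\}$. A Chernoff bound and a union bound over the finitely many $(k,h)$ give
$$\mathbb Q(N<cm)\le Ce^{-cm}.$$

**Step 3: joint steps spread the endpoint.** Condition on the whole sequence $(D_j)$, which fixes $\Phi_m^V$. By the Markov property at the zeros of $D$, the law of $X_m$ is given by a product of invariant Markov kernels, one for each interval between consecutive zeros.

Each kernel is radial, hence symmetric, so its $\ell^2$ norm is at most one. An interval of length one contributes the Markov kernel proportional to
$$\mathbf S\circ\mathbf S=c_{\mathsf r}^2\mathbf I+(c_{\mathsf a}^2/d)\,\mathbf A/d .$$
Its norm is some $\rho'<1$, because $\|\mathbf A\|<d$. Therefore, for every node $u$,
$$\mathbb Q(X_m=u)\le\mathbb E_{\mathbb Q}\,(\rho')^{N}\le Ce^{-cm}.$$
The ball of radius $\varepsilon m$ has at most $d^{\varepsilon m+1}$ nodes. Summing over it, with $\varepsilon$ small, completes the proof. ∎
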